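# Deterministic Online Robust Control with General Costs: The Worst-Case Gain as a Function of Cost and Disturbance Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the best worst-case disturbance gain of a deterministic online controller depends on its preview $N_c$ of the costs and its preview $N_w\le N_c$ of the disturbances. The system is known. The costs may be time varying and non-convex, and they satisfy a cost controllability condition with parameter $\beta<1$. The benchmark is an oracle that knows all the costs and has at most the same disturbance preview.

With $\theta=1/\beta-1$, a finite gain can be guaranteed if and only if $N_c>\theta$. The relative excess over the oracle gain is then, within a factor of 30,
$$\mu\,\frac{N_w^{N_w}}{(N_w+1)^{N_w+1}},$$
where $\mu$ depends only on $N_c$ and $\beta$ and decreases to $\theta$ as $N_c\to\infty$.

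Against the causal oracle of classical $\mathcal H_\infty$ control, this formula is exact for $N_w=0$ and asymptotically exact as $(N_c-\theta)/N_w\to\infty$. Thus no length of cost preview closes the gap. The worst-case ratio tends to $1/\beta$ without disturbance preview, and to $(3+1/\beta)/4$ when the current disturbance is measured. For this oracle we also give an exact variational formula for all preview lengths, which shows that a family of event-triggered receding horizon policies is minimax optimal among deterministic policies.

## I. Introduction

An $\mathcal H_\infty$ controller bounds the total cost by a multiple of the disturbance energy. Its synthesis runs backward from the final time, so it needs every future cost function. An online controller sees only the next few.

Muthirayan, Kalathil and Khargonekar [1] formulated this online problem for general costs. They asked how the optimal gain depends on the cost preview $N_c$, the disturbance preview $N_w$, and a parameter $\beta$ that compares the stage cost with the optimal cost-to-go. For $N_c=N_w=N>4/\beta^3$, they showed that a Receding Horizon Controller (RHC) with overlapping windows achieves $2/\beta+O(1/N)$ times the oracle gain. They gave no lower bound and left unequal previews open.

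Unequal previews are the usual situation in robust control, since objectives can often be announced well ahead and disturbances cannot. This raises two questions. *Does a long enough cost preview recover the $\mathcal H_\infty$ level? If not, what is the best gain, and which policy achieves it?*

### A. Main Contribution

We answer these questions for deterministic policies, in the worst case over systems and costs with a given $\beta$.

1. **The two previews act through separate factors.** For $N_w\le N_c$, the relative excess gain is, up to a universal constant, a function of $(N_c,\beta)$ times a function of $N_w$. Only the second factor tends to zero. The lower bound holds for a two-dimensional linear system with continuous costs.
2. **The constant is sharp for the classical oracle.** The product formula is exact when $N_w=0$. It is asymptotically exact, uniformly in $\beta$, when $N_c-(1/\beta-1)$ is large compared with $N_w$.
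3. **Event-triggered replanning is optimal for the classical oracle.** The optimal gain equals the value of a scheduling problem, which asks for random replanning times that are hard to predict $N_w$ steps ahead. Every such schedule yields a deterministic RHC.

### B. Comparison to Relevant Literature

The closest works are [1] and its companion [2], which bound the performance of particular policies from above. Without disturbance preview, [2] bounds the cost by a multiple of $T\max\|w\|^2$ rather than by the disturbance energy. Our lower bounds cover all deterministic policies.

For linear systems with quadratic costs, the $\mathcal H_\infty$ level with disturbance preview converges to the non-causal level [4]. Under suitable regularity conditions, finite preview of a time-varying model also approximates the level obtained with the full model [5]. We show that the analogue of the latter statement fails for general costs.

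In online optimization with non-convex losses and switching costs, Lin, Goel and Wierman [6] obtain a competitive ratio tending to one with a randomized algorithm, but not with their deterministic one. In our problem such a gap is unavoidable, and we compute its size.

### C. Notations

We write $a_{s:t}=(a_s,\dots,a_t)$ and $x_+=\max(x,0)$, and we set $\mathrm{sat}(x)=\min(x_+,1)$. The norm is Euclidean and $0^0=1$. For an event $A$, $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

## II. Problem Preliminaries

The system is
$$x_{t+1}=f(x_t,u_t,w_t),\qquad w_t\in\mathcal W,\qquad 1\le t\le T,$$
where $0\in\mathcal W\subset\mathbb R^n$. The state and input sets are arbitrary. A deterministic online policy chooses
$$u_t=\pi_t(x_{1:t},u_{1:t-1},w_{1:t+N_w-1},c_{1:t+N_c-1})$$
and pays $J=\sum_{t=1}^Tc_t(x_t,u_t)$. Thus $N_w=0$ reveals only past disturbances, and $N_w=1$ also reveals the current one.

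An *oracle* is a deterministic policy that knows $c_{1:T}$ and has disturbance preview $N_o$. Throughout, $0\le N_o\le N_w\le N_c$ and $N_c\ge1$.

**Assumption 1.** There are a function $\sigma\ge0$ and constants $0<\underline\alpha<\overline\alpha$ and $\overline\gamma>0$ such that:

(i) $c_t(x,u)\ge\underline\alpha\sigma(x)$ for all $t,x,u$.

(ii) From every time $t$ and state $x$, some oracle guarantees, for all disturbances,
$$\sum_{j=t}^Tc_j(x_j,u_j)\le\overline\alpha\sigma(x)+\overline\gamma^2\sum_{j=t}^T\|w_j\|^2 .$$

This is the condition of [1], stated over the remaining horizon and with the oracle's information made explicit. We put
$$\beta=\underline\alpha/\overline\alpha,\qquad\theta=1/\beta-1 .$$

A *model* consists of $f,\mathcal W,\sigma,\underline\alpha,\overline\alpha,\overline\gamma,T$ and an initial state with $\sigma(x_1)=0$. The policy knows the model. A number $G$ is *achievable* if, for every model with the given $\beta$, some deterministic online policy guarantees
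$$J\le G\,\overline\gamma^2\sum_{t=1}^T\|w_t\|^2\tag{1}$$
for all disturbances and all costs satisfying Assumption 1. We study the infimum $\mathcal G$ of the achievable numbers. It depends only on $\beta,N_c,N_w$ and $N_o$.

### A. The Classical $\mathcal H_\infty$ Benchmark

For $N_o=0$ and $N_o=1$, Assumption 1(ii) is the guarantee of a strictly causal and a causal $\mathcal H_\infty$ controller, respectively [3]. We call an oracle with $N_o\le1$ *classical*. The setting analyzed in [1] corresponds to $N_o=N_w=N_c$.

## III. Related Works

*Online Control with Predictions:* Dynamic regret with preview is studied in [11], [12] for strongly convex or quadratic costs. Our criterion is the absolute gain, and we make no convexity assumption.

*Receding Horizon Control:* Conditions like Assumption 1 come from the analysis of RHC without terminal constraints [8]. Grüne et al. [9] use a linear program to bound the worst case of a given scheme without disturbances. Algorithms that choose the control horizon online appear in [10]. Our linear inequalities are in the spirit of [9], but they are indexed by the tree of all replanning decisions, which lets them constrain every policy.

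*Online Algorithms:* Averaging over replanning phases is due to [7], and random replanning times are used in [6]. Converting a randomized algorithm that withstands an adaptive adversary into a deterministic one is an idea from [13]. Geometrically growing inputs are a standard lower bound device [14]. We use all of these ideas.

## IV. Online Robust Control: Algorithm and Main Result

From now on we write
$$N=N_c,\qquad h=N_w,\qquad s_t=\underline\alpha\sigma(x_t),\qquad d_t=\overline\gamma^2\|w_t\|^2 .$$
We abbreviate $c_t(x_t,u_t)$ to $c_t$, and set $c_t=s_t=d_t=0$ for $t>T$.

**Plans.** For $1\le k\le N$, a *$k$-plan* from $(t,x_t)$ is a rule that chooses $u_{t:t+k-1}$ from $w_{t:t+k-1}$, with disturbance preview $N_o$, and always ensures
$$\sum_{j=t}^{t+k-1}c_j+s_{t+k}\le(1+\theta)s_t+\sum_{j=t}^{t+k-1}d_j .\tag{2}$$
A plan exists: run the oracle with $w_{t+k},w_{t+k+1},\dots$ replaced by zero, and use $c_{t+k}\ge s_{t+k}$. Condition (2) involves only previewed costs. An online policy can therefore select a plan by solving a $k$-step min-max problem.

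**Schedules.** A *schedule* of length $L$ has two parts. The first is a random sequence $a_{1:L}$ in $\{1,\dots,N\}$ with $a_1=N$ and $a_{t+1}\in\{1,a_t+1\}$. Here $a_t$ is the age of the current plan, and $a_{t+1}=1$ means that a new plan starts at time $t$. Write $\mathbb E_t$ for expectation given $a_{1:t}$, with $\mathbb E_t=\mathbb E$ for $t\le1$.

The second part is a set of weights $\eta_t=\eta_t(a_{1:t})\ge1$ such that, for $t<L$,
$$\eta_t\ge1+\theta\,\mathbb E_t[\eta_{t+1};a_{t+1}=1],\qquad\eta_t\ge\mathbb E_t[\eta_{t+1};a_{t+1}>1].\tag{3}$$
The *exposure* of the schedule is the largest value of $\mathbb E_{t-h}[\eta_t]$ over $2\le t\le L$. Only histories of positive probability are considered.

The following policy uses a schedule to compare replanning with continuing. It draws no random numbers. The variable $Y_t$ is the unspent part of the current plan's guarantee.

> **Algorithm 1: Event-Triggered Online Robust Control**
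>
> **Input:** a schedule of length $T+1$. **Initialize:** $a_1=N$, $Y_1=s_1$.
>
> For $t=1,\dots,T$:
>
> 1. For each possible value of $a_{t+1}$, let $B=\theta s_t$ if $a_{t+1}=1$, and $B=Y_t-s_t$ otherwise. Compute the score
> $$\eta_{t+1}B+\sum_{j=t}^{t+h-1}\mathbb E_{t+1}[\eta_{j+1}]\,d_j .$$
> 2. Select a value of $a_{t+1}$ with the smallest score, together with its $B$.
> 3. If $a_{t+1}=1$, compute a new $N$-plan from $(t,x_t)$.
> 4. Apply the input of the current plan, and set $Y_{t+1}=B+s_t-c_t+d_t$.

For an integer $n>\theta$, define $q_n\in(0,1)$ and $\mu_n$ by
$$q_n+q_n^2+\dots+q_n^n=\theta,\qquad\mu_n=\frac{q_n}{1-q_n}.$$
Write $q=q_N$ and $\mu=\mu_N$. Also let
$$\psi(h)=\frac{h^h}{(h+1)^{h+1}}=\max_{0\le x\le1}x(1-x)^h .$$

**Theorem 1.** *Let $\beta<1$ and $N_o\le N_w\le N_c$. If $N_c\le\theta$, then $\mathcal G=\infty$. If $N_c>\theta$, the following hold.*

*(i) For all such previews,*
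$$\mu\,\psi(N_w)\le\mathcal G-1\le\frac{11\mu}{N_w+1}.$$

*(ii) If $N_o\le1$ and $N_c-\theta\ge100N_w$, then Algorithm 1 with an explicit schedule gives*
$$\mathcal G-1\le\mu\,\psi(N_w)\left(1+15\sqrt{\frac{N_w}{N_c-\theta}}\right).$$

*In particular, $\mathcal G=1+\mu$ when $N_w=0$. For $N_o\le1$ and every fixed $N_w$,*
$$\lim_{N_c\to\infty}\mathcal G=1+\Big(\frac1\beta-1\Big)\frac{N_w^{N_w}}{(N_w+1)^{N_w+1}}.\tag{4}$$

*The lower bounds already hold with $N_o=0$, continuous $\sigma$ and $c_t$, and the linear system*
$$x_{t+1}=(0,u_t)^\top+w_t,\qquad\mathcal W=[-1,1]\times\{0\}.\tag{5}$$

The proof is in Section V.

**Remark 1.** Since $\psi(h)\ge1/(e(h+1))$, the bounds in (i) differ by a factor less than 30. The identity $\theta=\mu(1-q^N)$ shows that $\mu>\theta$ and that $\mu\to\theta$ exponentially fast. We also show below that
$$\frac{\theta(N+1)}{2(N-\theta)}\le\mu\le\frac{\theta N}{N-\theta}.\tag{6}$$
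Once $N_c\ge2\theta$, more cost preview can therefore reduce the excess by only a constant factor. More disturbance preview reduces it like $1/N_w$.

**Remark 2.** The upper bounds use Assumption 1(ii) only through the existence of plans. If $0\in\mathcal W$ and minimizers exist, the $N$-stage assumption of [1] supplies plans of every length up to $N-1$. So (i) applies there with all three previews equal to $N-1$. It replaces the threshold $4/\beta^3$ by $1/\beta$ and the limiting factor $2/\beta$ by $1$. Unlike the policy of [1], our policies need to know $\sigma$ and the constants.

## V. Detailed Analysis

For a classical oracle, $\mathcal G$ has an exact description. Let $\Lambda_L$ be the infimum of the exposure over schedules of length $L$. It depends on the control problem only through $\theta,N$ and $h$.

**Theorem 2.** *Let $N_o\le1$. Under Assumption 1, Algorithm 1 with a schedule of exposure $G$ satisfies, from any initial state,*
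$$J\le\eta_1\underline\alpha\sigma(x_1)+G\,\overline\gamma^2\sum_{t=1}^T\|w_t\|^2 .$$
*Moreover,*
$$\mathcal G=\sup_{L\ge2}\Lambda_L .$$

The proof is in Appendix A. The idea is that a new plan may waste $\theta s_t$, so an adversary wants the state to be large when the controller replans. Limited cost preview forces replanning. Disturbance preview forces the adversary to commit $h$ steps early. The exposure measures how well the adversary can still aim.

The lower bounds use an object dual to a schedule. Consider the tree whose nodes at time $t\le L$ are all the allowed sequences $a_{1:t}$. A node $v$ at time $t<L$ has a *replanning child* $v^R$, obtained by appending $1$. If $a_t<N$, it also has a *continuing child* $v^C$, obtained by appending $a_t+1$. The *route* of $v$ is the sequence
$$v_1=v^R,\qquad v_{i+1}=v_i^C,$$
which has $\min(N,L-t)$ nodes. Every non-root node lies on exactly one route.

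A *trap of level $G$* assigns numbers $s_v,d_v\ge0$ to the nodes, both zero at the root, so that:

- **(T1)** At time $t\ge2$, $d_v$ depends only on $t$ and on the ancestor of $v$ at time $\max(1,t-h)$.
- **(T2)** Every initial segment $v_1,\dots,v_k$ of the route of a node $v$ satisfies $\sum_{i=1}^k(s_{v_i}-d_{v_i})\le\theta s_v$.
- **(T3)** Every root-to-leaf path satisfies $\sum_v(s_v-Gd_v)>0$.

**Lemma 1.** *If a trap of level $G>0$ exists, then $G$ is not achievable. The obstruction uses system (5), continuous $\sigma$ and $c_t$, and an oracle with $N_o=0$. For this system, the violation of (1) can be made to grow linearly in $T$.*

The proof is in Appendix B. By the last statement, allowing an additive $o(T)$ term in (1) would not lower $\mathcal G$.

The failure of (4) to reach $1$ depends on determinism and, for linear systems, on non-convexity. The following comparison, proved in Appendix A, makes this precise.

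**Proposition 1.** *Let $N_o\le1$, $N>\theta$ and $G=1+e\theta/(N-\theta)$. A randomized policy with disturbance preview $N_o$ satisfies (1) in expectation, for every fixed disturbance sequence and every fixed cost sequence obeying Assumption 1. If the system is linear and the input set and costs are convex, a deterministic policy with the same information satisfies (1).*

### A. Proof of Theorem 1

*Properties of $\mu_n$.* Since $n-\theta=\sum_{j=1}^n(1-q_n^j)$,
$$\mu_n(n-\theta)=\sum_{j=1}^n\sum_{i=1}^jq_n^i=\sum_{l=0}^{n-1}\Big(\theta-\sum_{i=0}^{l-1}q_n^{n-i}\Big).$$
The sum $\sum_{i=1}^jq_n^i$ lies between $j\theta/n$ and $\theta$, which gives (6). As $n$ grows, $q_n$ decreases. Each term of the last expression therefore increases, and new positive terms are added. Hence
$$\mu_n\le\mu\,\frac{N-\theta}{n-\theta}\qquad(\theta<n\le N).\tag{7}$$

*Lower bounds.* Let $r=q$ if $N>\theta$, and $r=1$ otherwise. In both cases $\sum_{j=1}^Nr^j\le\theta$. Fix $R>1$ and $L>N+1$.

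On the route $v_1,\dots,v_N$ of the root, set $s_{v_i}=d_{v_i}=R^i$. Any other non-root node $v$ has a last ancestor $v_i$ on this route and lies $j\ge1$ steps below it. Set
$$d_v=R^{i+j}\mathbf 1\{j\le h\},\qquad s_v=d_v+R^ir^j .$$

At time $t$, $d_v$ equals $R^{t-1}$ if the ancestor at time $\max(1,t-h)$ is the root or lies on the root's route. Otherwise it is zero. This gives (T1).

Condition (T2) is immediate for the root. For a node with indices $(i,j)$, where $j=0$ denotes $v_i$ itself, its left side is at most
$$R^ir^j\sum_{l=1}^Nr^l\le\theta s_v .$$

Every path leaves the root's route at some $v_i$. Along such a path,
$$\sum_vd_v\le\frac{R^{i+h+1}}{R-1},\qquad\sum_v(s_v-d_v)\ge R^i\sum_{j=1}^{L-N-1}r^j .$$
So (T3) holds whenever
$$G<1+\frac{R-1}{R^{h+1}}\sum_{j=1}^{L-N-1}r^j .$$
The supremum of $(R-1)/R^{h+1}$ over $R>1$ is $\psi(h)$. As $L\to\infty$, the sum tends to $\mu$ if $N>\theta$ and to infinity otherwise. Lemma 1 gives both lower bounds.

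*Upper bound in (ii).* Take $m>0$, $r=m/(1+m)$ and $\tau_1\ge\dots\ge\tau_N=1$. Let $a_{t+1}=1$ with conditional probability $1/\tau_{a_t}$, and put $\eta_t=1+m/\tau_{a_t}$. Substitution shows that (3) holds if
$$\theta(1+m/\tau_1)\le m,\qquad\tau_a\le1+\tau_{a+1}/r\quad(a<N).\tag{8}$$

Fix an integer $n\in(\theta,N]$ and $\epsilon\in(0,1)$. Choose $m=\mu_n$, so that $r=q_n$, and set
$$\tau_a=\begin{cases}1+\epsilon(N-a),&a\ge n,\\ 1+\tau_{a+1}/r,&a<n.\end{cases}$$
The second condition in (8) is clear. For the first, $\tau_1\ge\sum_{i=0}^{n-1}r^{-i}=\theta r^{-n}$, so
$$\theta(1+m/\tau_1)\le\theta+mr^n=m .$$

If $h=0$, take $n=N$. The exposure is at most $1+\mu$, as required.

If $h\ge1$, set
$$\nu=\sqrt{h/(N-\theta)}\le\tfrac1{10},\qquad k=\lfloor1/\nu\rfloor,\qquad\epsilon=1/k,\qquad n=N-5hk .$$
Then $n-\theta\ge(1-5\nu)(N-\theta)\ge h/(2\nu^2)$, and (7) gives $m\le(1+10\nu)\mu$. We will also use
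$$1/\psi(h)=h(1+1/h)^{h+1}\le4h .$$

It remains to bound $\mathbb E_{t-h}[1/\tau_{a_t}]$. If a new plan started in the last $h$ steps, then $a_t\le h$. This is always the case for $2\le t\le h+1$. Since $\tau_h\ge n+1-h\ge4h/\nu$, this event contributes at most $\nu\psi(h)$.

The complementary event requires $a+h\le N$, where $a=a_{t-h}$. It contributes
$$Q_a=\frac1{\tau_{a+h}}\prod_{i=0}^{h-1}\Big(1-\frac1{\tau_{a+i}}\Big).$$
For $a<n$, we have $Q_a\le1/\tau_{n+h}\le1/(4h)\le\psi(h)$. For $a\ge n$, shifting the denominators by one place gives
$$Q_a=\frac1{\tau_a}\prod_{i=1}^h\Big(1-\frac{1-\epsilon}{\tau_{a+i}}\Big)\le\frac1{\tau_a}\Big(1-\frac{1-\epsilon}{\tau_a}\Big)^h\le\frac{\psi(h)}{1-\epsilon}\le(1+1.25\nu)\psi(h).$$
The exposure is therefore at most
$$1+\mu\psi(h)(1+10\nu)(1+2.25\nu)\le1+\mu\psi(h)(1+15\nu).$$
Theorem 2 gives (ii). Together with the lower bound and $\mu\to\theta$, this also gives (4).

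The upper bound in (i), which allows $N_o\ge2$, is proved in Appendix C. ∎

## VI. An Example

The limiting value (4) already appears in a small switched system. The state is $(y,z)$, with $y_{t+1}=w_t\in[-1,1]$ and mode $z_{t+1}=u_t\in\{0,1\}$. Let $y_1=0$, $T=N+1$, and
$$c_t=y^2\big(1+\theta\mathbf 1\{u\ne z\}\big)\quad(t<T),\qquad c_T=y^2\big(1+\theta\mathbf 1\{z\ne\zeta\}\big).$$
Changing the mode costs $\theta y^2$, and the required final mode $\zeta$ becomes visible at time 2. An oracle selects $\zeta$ at its first step. So Assumption 1 holds with $\sigma=y^2$, $\underline\alpha=\overline\gamma=1$ and $\overline\alpha=1+\theta$.

Against a deterministic online policy, take $\zeta\ne u_1$. The policy must then pay $\theta y_t^2$ at some time $t\ge2$. Let the disturbance energies grow by a factor $R$ per step until it does. Set all disturbances not yet revealed to zero, and take $w_T=0$. The surcharge is at least $\theta(R-1)/R^{h+1}$ times the total energy. The gain is thus at least $1+\theta\psi(h)$, however long the notice.

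Table I evaluates (4) for $\beta=0.1$.

| $N_w$ | 0 | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\lim_{N_c\to\infty}\mathcal G$ | 10 | 3.25 | 2.33 | 1.95 | 1.60 | 1.32 |

*Table I: Optimal worst-case gain relative to a classical oracle.*

## VII. Conclusion

For deterministic online control with general costs, the two previews play different roles. Cost preview decides whether a finite gain can be guaranteed, and its benefit then saturates. Disturbance preview decides how closely the oracle can be approached. We determined the worst-case excess gain up to a universal constant for all $N_o\le N_w\le N_c$. For a classical oracle, we also obtained an exact variational formula and the exact long-preview limit.

The sharp constant for $N_o\ge2$ remains open. Our explicit lower bounds use disturbance energies whose range is exponential in $N_c$, which the gain criterion permits. We have not addressed the cost of computing a plan.

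## Appendix A. Proofs of Theorem 2 and Proposition 1

*Guarantee of Algorithm 1.* We first show that $Y_t\ge s_t$. This holds at $t=1$. For $t\ge2$, the current plan started at $t_0=t-a_t$, and
$$Y_t=(1+\theta)s_{t_0}+\sum_{j=t_0}^{t-1}(d_j-c_j).$$
Run this plan to its end with $w_t,w_{t+1},\dots$ replaced by zero. Because $N_o\le1$, this changes neither its inputs before $t$ nor $x_t$. Inequality (2) and Assumption 1(i) then give $Y_t\ge s_t$.

Define
$$\Psi_t=\sum_{j<t}c_j+\eta_tY_t+\sum_{j=t}^{t+h-1}\mathbb E_t[\eta_{j+1}]d_j+G\sum_{j\ge t+h}d_j ,$$
where terms with $j>T$ are omitted. Since $\eta_{t+1}\ge1$ and $c_t\ge s_t$,
$$c_t+\eta_{t+1}Y_{t+1}\le s_t+\eta_{t+1}(B+d_t).$$
Using also $\mathbb E_{t+1}[\eta_{t+h+1}]\le G$, we obtain
$$\Psi_{t+1}\le\sum_{j<t}c_j+s_t+\text{score}+G\sum_{j\ge t+h}d_j .\tag{9}$$
By (3) and $Y_t\ge s_t$, the mean score under the schedule satisfies
$$\mathbb E_t[\text{score}]\le(\eta_t-1)s_t+\eta_t(Y_t-s_t)+\sum_{j=t}^{t+h-1}\mathbb E_t[\eta_{j+1}]d_j .\tag{10}$$
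The selected score is at most the mean, so $\Psi_{t+1}\le\Psi_t$. The exposure also bounds $\mathbb E[\eta_{j+1}]$ for $1\le j\le h$. Hence
$$J\le\Psi_{T+1}\le\Psi_1\le\eta_1s_1+G\sum_jd_j .$$
This proves the guarantee and shows that $\mathcal G\le\sup_L\Lambda_L$.

*Converse.* Fix $0<G<\Lambda_L$. By Lemma 1 it suffices to find a trap of level $G$. Suppose there is none.

The assignments satisfying (T1) and (T2) form a polyhedral cone $\mathcal C$. Map each assignment to its vector of path sums in (T3). The image is a convex cone disjoint from the open positive orthant. By separation, there is a probability distribution on paths such that
$$\sum_vp(v)(s_v-Gd_v)\le0\quad\text{on }\mathcal C,$$
where $p(v)$ is the probability of visiting $v$.

Apply Farkas' lemma, using one variable for each group of $d_v$ that (T1) identifies. It gives a nonnegative multiplier for each inequality (T2). Let $H(v)$ be the sum of the multipliers of the segments that contain $v$, and set $H=0$ for absent children. Every segment containing $v^C$ contains $v$, so
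$$H(v)\ge H(v^C).$$
Comparing the coefficients of $s_v$ at a non-root node gives
$$H(v)\ge p(v)+\theta H(v^R).$$
Comparing the coefficients of the $d$ variables gives, for $2\le t\le L$ and $v$ at time $\max(1,t-h)$,
$$\sum_{v'}H(v')\le G\,p(v).$$
Here $v'$ ranges over the descendants of $v$ at time $t$, with $v'=v$ when $h=0$.

Put $\eta=H(v)/p(v)$ at the non-root nodes with $p(v)>0$, and choose $\eta_1$ large enough for (3) to hold at the root. Discarding the nodes with $p(v)=0$ only removes nonnegative terms from the smaller sides of the three inequalities. We obtain a schedule with exposure at most $G$, which contradicts $G<\Lambda_L$. ∎

*Proof of Proposition 1.* Sample $a_{t+1}$ from the schedule instead of minimizing the score. No preview beyond $N_o$ is then needed. Inequalities (9) and (10), written with $h=T$, show that $\Psi_t$ is a supermartingale. Thus $\mathbb EJ\le\sum_j\mathbb E[\eta_{j+1}]d_j$ when $s_1=0$.

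Choose $\tau_a=N+1-a$ and $m=\theta N/(N-\theta)$, which satisfy (8). The gaps between replanning times are then independent and uniform on $\{1,\dots,N\}$. The probability of replanning at time $j+1$ is $\mathbb E[1/\tau_{a_{j+1}}]$. For $1\le j\le N$ it equals $(1+1/N)^{j-1}/N$, and each later value is the average of the preceding $N$ values. It is therefore at most $e/N$, which gives the bound.

In the convex case, simulate all of the finitely many runs and apply their mean input. By linearity the state is the mean state, and Jensen's inequality applies. ∎

## Appendix B. Proof of Lemma 1

Let $T=L$ and scale the trap so that all $d_v\le1/2$. Choose $\epsilon\in(0,1/2]$ with $G\epsilon T$ smaller than every path sum in (T3). Put $P=GT+1$ and $\xi_v=s_v-d_v$.

In (5), write $x=(y,z)$ and $w_t=(\omega_t,0)$, so that $y_{t+1}=\omega_t$ and $z_{t+1}=u_t$. Take $x_1=0$, $\underline\alpha=\overline\gamma=1$ and $\overline\alpha=1+\theta$.

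*The costs.* Enlarge the tree so that the step from time $t$ to $t+1$ also records a bit $b_t$. Each enlarged node inherits its values $s_v$ and $d_v$. Give the non-root nodes distinct labels $\ell_v\in\{5,10,15,\dots\}$, and let $Z_v$ be the set of labels of the children of $v$.

Choose a continuous function $\xi$ with $\xi(0)=0$ and $\xi(z)=\xi_v$ for $|z-\ell_v|\le2$. Define
$$\sigma(y,z)=\big(y^2+\xi(z)\big)_+,\qquad\chi_v(y,z)=\mathrm{sat}\Big(\frac{y^2-d_v}\epsilon\Big)\,\mathrm{sat}\big(2-|z-\ell_v|\big),$$
with $\chi_v\equiv1$ for the root.

Given bits $\zeta_t$, call a node at time $t$ *open* if $t=T$, or if $t>N$ and $b_{t-N}=\zeta_t$. All other nodes are *closed*. Set
$$c_t(x,u)=\sigma(x)+P\sum_{v\text{ closed, at time }t}\chi_v(x)\,\mathrm{sat}\big(\mathrm{dist}(u,Z_v)\big).$$
These costs are continuous and at least $\sigma$. The model does not depend on $\zeta$, and $c_t$ depends on $\zeta$ only through $\zeta_t$.

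*Assumption 1(ii) holds for every $\zeta$.* Say that $x_t$ is *caught* at $v$ if $v$ is a closed node at time $t$ and $\chi_v(x_t)>0$. There is at most one such node, and it satisfies $s_v\le\sigma(x_t)$.

If the initial state is not caught, the oracle always applies $0$. Otherwise it is caught at some $v$ at time $t$. The oracle then applies the labels along the route of $v$, choosing the first bit to be $\zeta_{t+N}$ if $t+N\le T$. It continues until the state is no longer caught, and applies $0$ from then on.

The last node of this route is open, so the oracle is released at some route node $v_k$. It never pays a penalty and needs no disturbance preview. With $\omega$ denoting the preceding disturbance, its stage cost is:

- $\omega^2+\xi_{v_i}$ at $v_i$ for $i<k$;
- at most $\omega^2+(\xi_{v_k})_+$ at $v_k$;
- $\omega^2$ after an input $0$.

Apply (T2) to the segment of length $k$ or $k-1$, according to the sign of $\xi_{v_k}$. The added terms total at most $\theta s_v\le\theta\sigma(x_t)$. The total cost is therefore at most $(1+\theta)\sigma(x_t)+\sum_j\omega_j^2$.

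*Every deterministic policy violates (1).* The policy starts at the root. Suppose it is at a closed node $v$ at time $t$, with $\chi_v(x_t)=1$.

If $\mathrm{dist}(u_t,Z_v)\ge1$, it pays $P\ge G\sum_j\omega_j^2+1$, and we complete the data arbitrarily. Otherwise $u_t$ identifies a child $v'$ and a bit $b_t$. We arrange that
$$\zeta_{t+N}=1-b_t,\qquad\omega_t^2=d_{v'}+\epsilon,$$
and we set $\omega_T=0$.

These choices respect both previews. The cost $c_{t+N}$ is revealed only after $u_t$ is chosen. By (T1), the disturbances up to $\omega_{t+h-1}$ are determined by the node occupied at time $t$.

The next state has $\chi_{v'}=1$ and $\sigma=s_{v'}+\epsilon$. The choice of $\zeta$ keeps every visited node closed before time $T$. So if the policy never pays $P$, it follows a root-to-leaf path, and
$$J-G\sum_t\omega_t^2\ge\sum_v(s_v-Gd_v)-G\epsilon T>0 .$$
Since the policy is deterministic, it behaves identically when the resulting sequences are fixed in advance.

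Finally, concatenate copies of this construction. Each new root has $s_v=0$, so (T2) shows that it adds nothing to the oracle's bound. The first $N$ costs and first $h$ disturbances of a copy are fixed in advance, so previews across copies cause no conflict. Each copy adds at least a fixed positive amount to the violation. ∎

## Appendix C. Proof of the Upper Bound in Theorem 1(i)

Part (ii) covers $h=0$, so let $h\ge1$.

Fix $m>0$ and $r=m/(1+m)$. Along a $k$-plan from time $t$, define
$$S_j=\sum_{i=0}^{j-1}c_{t+i}+s_{t+j}-s_t,\qquad F_j=S_j+ms_{t+j}.$$
Then $S_0=0$ and $s_{t+j}\le S_j-S_{j-1}$, so $(1-r)F_j\le S_j-rS_{j-1}$. Telescoping and using (2) gives
$$\sum_{j=1}^k(1-r)r^{k-j}F_j\le S_k\le\theta s_t+\sum_{i=1}^kd_{t+i-1}.\tag{11}$$
Executing $j$ steps of the plan increases
$$\Phi_t=\sum_{i<t}c_i+(1+m)s_t$$
by $F_j-ms_t$. Note that $\Phi_1=0$ and that $\Phi_t=J$ for $t>T$.

*Case $h<2\theta$.* Take $m=\mu$ and $k=N$. Put
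$$g=\min(h,\lfloor N/2\rfloor),\qquad C=\frac1{1-q^{g+1}},\qquad D=\sum_{i=1}^Nd_{t+i-1}.$$
Since $\theta=\mu(1-q^N)$, inequality (11) becomes
$$\sum_{j=1}^N(1-q)q^{N-j}\Big(F_j-\mu s_t-CD\,\mathbf 1\{j\ge N-g\}\Big)\le0 .$$
So some bracket is nonpositive. Follow the plan until the first such $j$, and then replan. The test can be made at time $t+j$, because $D$ is known once $j\ge N-g$.

Rounds shorter than $N-g$ do not increase $\Phi$. Every other round increases it by at most $CD$ and lasts at least $N/2$ steps. Each $d_i$ is therefore charged at most twice, and $\mathcal G\le2C$.

Bernoulli's inequality for $q^{-1}=1+1/\mu$ gives $C\le1+\mu/(g+1)$. Also $g+1\ge(h+1)/2$ and $h+1\le2h<4\mu$. Hence
$$\mathcal G-1\le1+\frac{4\mu}{h+1}\le\frac{8\mu}{h+1}.$$

*Case $h\ge2\theta$.* Take $m=\theta h/(h-\theta)$. At a replanning time $t$, select a $k$-plan for each $k\le h$. Their values $F_j^k$ are all known at time $t$.

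Multiply (11) by $1/h$ for $k<h$ and by $(1+m)/h$ for $k=h$, and add. For each $j$, the coefficients of the $F_j^k$ sum to $1/h$. They thus form a distribution on pairs $(k,j)$ in which $j$ is uniform. Under this distribution,
$$\mathbb E F_j^k\le ms_t+\sum_{i=1}^h\frac{h+1-i+m}h\,d_{t+i-1}.$$

Let $g_i=1+(m/h)(1+1/h)^{i-1}$ for $1\le i\le h$, and $g_i=g_h$ for $i>h$. This sequence is nondecreasing, and
$$g_i=\frac{h+1-i+m}h+\frac1h\sum_{l=1}^{i-1}g_l\qquad(i\le h).$$
It follows that some pair $(k,j)$ satisfies
$$F_j^k+\sum_{i=j+1}^hg_{i-j}\,d_{t+i-1}\le ms_t+\sum_{i=1}^hg_i\,d_{t+i-1}.$$
Execute $j$ steps of that $k$-plan and replan.

Since $g_{i-j}\le g_i$ for $i>h$, the quantity $\Phi_t+\sum_{i\ge1}g_id_{t+i-1}$ does not increase from one replanning time to the next. Thus $J\le g_h\sum_td_t$, and
$$\mathcal G-1\le\frac{e\theta}{h-\theta}\le\frac{4e\mu}{h+1}<\frac{11\mu}{h+1}.\qquad∎$$
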